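\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{wcme}{Assumption WCME}
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{example*}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\textsc{Nonparametric Identification with Non-Classical Errors-in-Variables: Turning Points in Place of Instruments}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a nonparametric regression with an independent regression error and a covariate measured with a non-classical error of small scale $\tau$. No instrument is available and no completeness condition is imposed. Identification is governed by the turning points of the regression function. With none, the identified set can have width of order $\tau^{2}$, the order of the naive bias. With one, its width is $O(\tau^{m+4})$, where $m$ is the smoothness of the densities, and this order is sharp. With a peak and a trough, and bounded measurement errors, the regression function is point identified away from its stationary points for all sufficiently small $\tau>0$.
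\end{abstract}

\section{Introduction}

A mismeasured covariate biases a nonparametric regression, and removing the bias usually takes data beyond the outcome and the covariate. \citet{EZ}, henceforth EZ, show that little is needed when the measurement error is small. If the error has scale $\tau$, a binary instrument reduces the bias from $O(\tau^2)$ to $O(\tau^3)$, or to $O(\tau^4)$ in the absence of skewness, even though the error distribution depends on the true covariate in an unknown way. Their rank condition asks for a relevant instrument and for a regression function $\rho$ with nonzero slope. Stationary points of $\rho$ are thus left out.

This paper asks what those points reveal. Where $\rho$ is flat, the measurement error hardly affects the outcome, so the regression error is seen almost in isolation. If the regression error has the same distribution everywhere, this information carries over to the points where $\rho$ is not flat. We show that it replaces the instrument, and we determine how much it identifies.

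We begin with EZ's Weakly Classical Measurement Error (WCME) model. If the regression error is homoskedastic, one stationary point yields a closed-form correction with the same order of accuracy as EZ's. Our main results assume an independent regression error. For densities with $m$ derivatives and bounded measurement errors, they give the following sharp orders for the width of the identified set of $\rho(x)$:
\begin{center}
\begin{tabular}{lccc}
Nondegenerate turning points & none & one & a peak and a trough\\ \hline
Width of the identified set & $\tau^{2}$ & $\tau^{m+4}$ & $0$
\end{tabular}
\end{center}
The upper bound $\tau^{m+4}$ holds for any stationary point, degenerate or not, and allows unbounded errors. The last entry involves no approximation: it is point identification at a fixed $\tau>0$. The lower bounds come from models that reproduce the distribution of the data exactly.

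We then turn to the general Non-Classical Measurement Error (NCME) model, in which the error may be correlated with the true covariate. The same three orders apply to the mean outcome at a given quantile of the true covariate.

The paper belongs to the literature on identification without side information, which goes back to \citet{Reiersol}. \citet{SH} identify a nonparametric regression outside an explicit parametric family, for measurement errors independent of the true covariate. \citet{CHL} treat a misclassified discrete covariate with a monotone regression function. The closest work is \citet{HSS}. They allow a continuous covariate with a non-classical error, and assume an independent regression error, a monotone $\rho$, and completeness. These papers do not need the error to be small. We do, and in return we dispense with classical errors, monotonicity, and completeness together. Once completeness is dropped, a monotone regression turns out to be the least favorable case.

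Several ingredients are borrowed. The small error expansion is that of \citet{Chesher} and EZ, and the reduction of the NCME model to the WCME model is EZ's. It is well known that covariate noise inflates the variance of the outcome in proportion to the squared slope \citep[e.g.,][]{MR}. Separating independent summands through the zeros of their transforms is also an established idea; see \citet{HSS} and, for the cross-relation and coprimeness conditions of blind deconvolution, \citet{XLTK}. One algebraic step adapts a device of \citet{KS}. To our knowledge, the order $\tau^{m+4}$, its sharpness, and point identification from a peak and a trough are new.

Section~\ref{sec:WCME} presents the results for the WCME model, and Section~\ref{sec:NCME} extends them to the NCME model. The Appendix contains the proofs.

\section{Weakly Classical Measurement Errors}\label{sec:WCME}

The object of interest is $\rho(x)\equiv E[Y|X^*=x]$, where $Y$ and $X^*$ are scalars. Only the distribution of $(Y,X)$ is observed, where $X$ is a measurement of $X^*$.

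\begin{wcme}
$X=X^*+\varepsilon$ and $\varepsilon=\tau\xi$, where $\tau\in(0,1]$ is non-random and $E[\xi|X^*=x]=0$ for all $x$.
\end{wcme}

Let $f$ and $F$ be the density and the CDF of $X^*$, and let $k(u|x)$ be the density of $\xi$ given $X^*=x$. Both the skedastic function $v(x)\equiv\Var[\varepsilon|X^*=x]$ and the shape of $k(\cdot|x)$ are unknown and may vary with $x$. Instead of an exclusion restriction we use the following condition.

\begin{assumption}\label{ass:ind}
$Y=\rho(X^*)+U$, where $E[U]=0$ and $U\perp(X^*,\xi)$.
\end{assumption}

This is a substantive restriction, which EZ do not need. It rules out binary outcomes, for example. The distribution of $U$ is otherwise unrestricted. It need not have a density or a variance, and its characteristic function may have zeros.

Fix an integer $m\geq4$ and a constant $B\geq1$.

\begin{assumption}\label{ass:smooth}
$\rho\in C^{m+2}(\mathbb R)$ with $|\rho^{(\ell)}|\leq B$ for $1\leq\ell\leq m+2$. The functions $f$ and $k(u|\cdot)$ belong to $C^m(\mathbb R)$, and for $0\leq\ell\leq m$,
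\[
|f^{(\ell)}|\leq B,\qquad \int e^{|u|/B}\sup_x\left|\nabla_x^\ell k(u|x)\right|du\leq B .
\]
\end{assumption}

Compared with EZ's smoothness conditions, we ask for two more derivatives of $\rho$ and for exponential tails of $\xi$, and we allow $\rho$ to be unbounded.

We call $(\rho,f,k,F_U)$ a \emph{structure}. The true structure is held fixed as $\tau\to0$. A \emph{rival} is any structure $(\bar\rho,\bar f,\bar k,F_{\bar U})$, possibly depending on $\tau$, that satisfies the three assumptions with the same $(\tau,m,B)$ and generates the same distribution of $(Y,X)$. Multiplying $\xi$ by a number in $(0,1)$ preserves the assumptions, so $\tau$ serves only as an upper bound on the scale of the error. Let
\[
\Delta_\tau(x)\equiv\sup_{\text{rivals}}|\bar\rho(x)-\rho(x)| .
\]
The identified set of $\rho(x)$ has diameter between $\Delta_\tau(x)$ and $2\Delta_\tau(x)$.

A point $x$ with $f(x)>0$ is \emph{regular} if $\rho'(x)\neq0$ and \emph{stationary} if $\rho'(x)=0$. A stationary point is a \emph{peak} if $\rho''(x)<0$ and a \emph{trough} if $\rho''(x)>0$.

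Our first result shows the mechanism in its simplest form. Let $I$ be a compact interval on which $f>0$, and define
\begin{align}
q(x)&\equiv E[Y|X=x],\qquad V(x)\equiv\Var[Y|X=x],\qquad s_X\equiv f_X'/f_X,\qquad s\equiv f'/f,\notag\\
\widetilde v(x)&\equiv\frac{V(x)-\min_IV}{q'(x)^2},\label{eq:vtilde}\\
\widetilde\rho(x)&\equiv q(x)-\widetilde v(x)\left[q'(x)s_X(x)+\tfrac12q''(x)\right]-q'(x)\widetilde v'(x).\label{eq:rhotilde}
\end{align}
Equation \eqref{eq:rhotilde} is EZ's correction, with \eqref{eq:vtilde} in place of their instrumental variable formula for $v$.

\begin{theorem}\label{thm:closed}
Suppose that Assumptions WCME and \ref{ass:smooth} hold, and that $U\equiv Y-\rho(X^*)$ satisfies $E[U|X^*,\xi]=0$ and $E[U^2|X^*,\xi]=\sigma^2<\infty$. Let $p=4$ if $E[\xi^3|X^*]=0$, and $p=3$ otherwise. If $I$ contains a stationary point, then at every regular point $x$, as $\tau\to0$,
\[
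\widetilde v(x)=v(x)+O(\tau^p),\qquad\widetilde\rho(x)=\rho(x)+O(\tau^p).
\]
\end{theorem}

The reason is that $V=\sigma^2+(\rho')^2v+O(\tau^p)$, and the second term disappears at a stationary point.

At a peak $x_0$, the measurement error still contributes a term of order $\tau^4$ to $V(x_0)$. One might expect this term to limit what the peak can identify. Under independence it does not.

\begin{theorem}\label{thm:one}
Suppose that Assumptions WCME, \ref{ass:ind}, and \ref{ass:smooth} hold, and that $\rho$ has a stationary point. Then at every regular point $x$, as $\tau\to0$,
\[
\Delta_\tau(x)=O(\tau^{m+4}).
\]
The same bound holds for $|\bar v(x)-v(x)|$ and $|\bar F(x)-F(x)|$, uniformly over rivals.
\end{theorem}

With $m=4$ the order is already $\tau^8$, and no symmetry is required. The point $x$ can be far from the stationary point.

A rough calculation explains the exponent. A rival that lowers $\Var[U]$ by $\delta$ has to raise $v$ by about $\delta/(\rho')^2$. At distance $\tau$ from a peak, the $m$th derivative of this function has order $\delta/\tau^{m+2}$. Since $\bar v^{(m)}=O(\tau^2)$, this suggests $\delta=O(\tau^{m+4})$. The calculation is not a proof, because so close to the peak higher moments of $\varepsilon$ matter as much as the second. The proof handles all moments together. It extends the identities for the conditional moments of $\rho(X^*)$ to fractional powers, and shows that a wrong cumulant of $U$ leaves a negative power of $x$ in an expansion that must be a polynomial.

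For the next two theorems we restrict attention to bounded errors. The restriction applies to the true structure and to the rivals that define $\Delta_\tau$.

\begin{assumption}\label{ass:bdd}
$k(u|x)=0$ for $|u|>B$.
\end{assumption}

\begin{theorem}\label{thm:two}
Suppose that Assumptions WCME and \ref{ass:ind}--\ref{ass:bdd} hold, and that $\rho$ has a peak and a trough. Let $\mathcal K$ be a compact set of regular points. There is $\tau_0>0$ such that, for every $\tau\leq\tau_0$,
\[
\Delta_\tau(x)=0\qquad\text{for all }x\in\mathcal K .
\]
For these $\tau$ and $x$, the value $F(x)$ and the distribution of $\varepsilon$ given $X^*=x$ are also point identified, as are the distributions of $U$ and of $(\rho(X^*),X)$.
\end{theorem}

The peak and the trough need only be local. To see their roles, note that $U$ enters the data as a factor common to the transforms $E[e^{zY}|X=x]$ for all $x$. The obstacle to identification is that the functions $z\mapsto E[e^{z\rho(X^*)}|X=x]$ may have a common factor of their own, and hence common zeros. We show that a peak excludes common zeros with $\operatorname{Re}z\geq0$, and that a trough excludes those with $\operatorname{Re}z\leq0$. Together they deliver the one consequence of completeness that is needed.

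The next theorem shows that fewer turning points do not suffice. Its lower bounds hold even when the true structure is very well behaved.

\begin{assumption}\label{ass:reg}
$f>0$, and $\rho'$, $s$, and $(u,x)\mapsto k(u|x)$ are bounded, with bounded derivatives of every order. The variable $\xi$ is bounded, and $U$ has a positive density whose logarithm is Lipschitz.
\end{assumption}

\begin{theorem}\label{thm:sharp}
Suppose that the true structure satisfies Assumptions WCME, \ref{ass:ind}, and \ref{ass:reg}, and let $B$ be sufficiently large. Let $x$ be a regular point with $2\rho'(x)s(x)\neq3\rho''(x)$. Then, as $\tau\to0$:
\begin{enumerate}
\item[(i)] if $\inf|\rho'|>0$, then $\Delta_\tau(x)\asymp\tau^2$;
\item[(ii)] if $\rho$ has exactly one stationary point, which is a peak or a trough, and $\liminf_{|y|\to\infty}|\rho'(y)|>0$, then $\Delta_\tau(x)\asymp\tau^{m+4}$.
\end{enumerate}
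\end{theorem}

The rivals are built by moving a small independent component of $U$ into $\rho(X^*)$ and redefining the true covariate accordingly.

\begin{example*}
Let $X^*$ and $U$ be standard logistic, and let $k$ satisfy Assumptions WCME and \ref{ass:reg}. At $x=1$, the identified set has width of order $\tau^2$ if $\rho(y)=y$, and of order $\tau^{m+4}$ if $\rho(y)=\sqrt{1+y^2}$. If $\rho(y)=\sin y$, it is a single point for all small $\tau$.
\end{example*}

\begin{remark}
Peaks and troughs are visible in the data. By Lemma~\ref{lem:basic}, $q$ and its first two derivatives are within $O(\tau^2)$ of those of $\rho$, so each peak or trough of $\rho$ appears in the naive regression.
\end{remark}

\begin{remark}
Theorem~\ref{thm:sharp} excludes flat tails of $\rho$ and endpoints of the support of $X^*$. These may also be informative about $U$, and we do not classify them. Theorems~\ref{thm:closed}--\ref{thm:two} allow both.
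\end{remark}

\paragraph{Nonparametric Estimation}
Equations \eqref{eq:vtilde}--\eqref{eq:rhotilde} define a plug-in estimator $\widehat\rho(x)$. Let $\tau=\tau_n\to0$. Suppose that the $\ell$th derivatives of $q$, $V$, and $f_X$ at $x$, $\ell\leq2$, are estimated at the usual rates $\delta_\ell=n^{-(m-\ell)/(2m+1)}$ \citep{Stone}, and that $\sup_I|\widehat V-V|=O_p(\delta_1)$. The only second derivative in $\widetilde\rho$ is $q''$, and it is always multiplied by $\widetilde v=O(\tau_n^2)$. Hence $\widehat\rho(x)-\widetilde\rho(x)=O_p(\delta_1+\tau_n^2\delta_2)$. Since $\tau_n^2\delta_2\leq\tau_n^4+\delta_1$, Theorem~\ref{thm:closed} gives
\[
\widehat\rho(x)-\rho(x)=O_p\left(n^{-\frac{m-1}{2m+1}}+\tau_n^p\right),
\]
which is the rate EZ obtain with an instrument. Theorems~\ref{thm:one} and \ref{thm:two} concern identification only, and we do not derive estimators that attain their accuracy.

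\section{General Non-Classical Measurement Errors}\label{sec:NCME}

Now let $\mathcal X^*$ denote the true covariate, and suppose that
\[
Y=\rho_{\mathcal X^*}(\mathcal X^*)+U,\qquad X=\mathfrak m(\mathcal X^*,\psi),
\]
where $\mathfrak m$ is unknown, $E[U]=0$, and $\mathcal X^*$, $\psi$, and $U$ are independent. Following EZ, assume that $\mu(\varkappa)\equiv E[X|\mathcal X^*=\varkappa]$ is strictly increasing, and put $X^*\equiv\mu(\mathcal X^*)$. Then $E[X|X^*]=X^*$, so the model induces a WCME structure with $\rho=\rho_{\mathcal X^*}\circ\mu^{-1}$. If $\mu$ is smooth with $\mu'>0$, it maps stationary points, peaks, and troughs of $\rho_{\mathcal X^*}$ to those of $\rho$. Our shape conditions therefore do not depend on the units of $\mathcal X^*$.

The units themselves are not identified, so we consider
\[
\varrho(t)\equiv E\left[Y\,|\,\mathcal X^*=Q_{\mathcal X^*}(t)\right]=\rho\left(F^{-1}(t)\right),\qquad t\in(0,1),
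\]
where $Q_{\mathcal X^*}$ is the quantile function of $\mathcal X^*$. Let $\Delta^Q_\tau(t)$ be the supremum of $|\bar\varrho(t)-\varrho(t)|$ over NCME models whose induced structure is a rival.

\begin{corollary}\label{cor:NCME}
Suppose that $x=F^{-1}(t)$ is a regular point of the induced structure.
\begin{enumerate}
\item[(i)] Under the hypotheses of Theorem~\ref{thm:one}, $\Delta^Q_\tau(t)=O(\tau^{m+4})$.
\item[(ii)] Under the hypotheses of Theorem~\ref{thm:two}, $\Delta^Q_\tau(t)=0$ for all sufficiently small $\tau$.
\item[(iii)] Theorem~\ref{thm:sharp} holds for $\Delta^Q_\tau(t)$, with its condition on $x$ replaced by $\rho'(x)s(x)\neq\rho''(x)$.
\end{enumerate}
\end{corollary}

If the marginal distribution of $\mathcal X^*$ is known from another source, the same conclusions apply to $\rho_{\mathcal X^*}(\varkappa)=\varrho(F_{\mathcal X^*}(\varkappa))$.

\appendix
\numberwithin{equation}{section}

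\section{Proofs}

Write $R\equiv\rho(X^*)$ and $j(x,u)\equiv f(x)k(u|x)$. Bars mark the corresponding objects of a rival. Throughout, $\tau$ is sufficiently small. Constants may depend on the true structure, on $m$ and $B$, and on the points and integer indices under discussion. They never depend on $\tau$ or on the rival. Assumption~\ref{ass:smooth} justifies every differentiation under an integral over $u$, and makes Taylor remainders that grow polynomially in $u$ integrable.

\subsection{Proof of Theorem \ref{thm:closed}}

\begin{lemma}\label{lem:basic}
Let $I$ be a compact interval on which $f>0$. Then $f_X-f$ and $q-\rho$ are $O(\tau^2)$ in $C^2(I)$. So are $\bar f-f$ and $\bar\rho-\rho$, for every rival.
\end{lemma}

\begin{proof}
We have $f_X(x)=\int j(x-\tau u,u)\,du$ and
\begin{equation}\label{eq:q}
f_X(x)\{q(x)-\rho(x)\}=\int\{\rho(x-\tau u)-\rho(x)\}\,j(x-\tau u,u)\,du .
\end{equation}
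Differentiate up to twice in $x$, and expand in $\tau$ with a second-order remainder. This uses four derivatives. The linear terms vanish because $\int u\,j(x,u)\,du=0$ for all $x$. The same argument applies to a rival, which has the same $f_X$ and $q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:closed}]
Put $h(x,t)\equiv\int_0^1\rho'(x-rt)\,dr$. Then
\[
V(x)-\sigma^2=\Var[R|X=x]=\frac{\tau^2}{f_X(x)}\int u^2h(x,\tau u)^2j(x-\tau u,u)\,du-\{q(x)-\rho(x)\}^2 .
\]
At a stationary point $|h(x,\tau u)|\leq B\tau|u|$, so $0\leq\min_IV-\sigma^2\leq C\tau^4$.

Near a regular point, expand $h^2j$ in $\tau$. The linear term contributes a combination of $\int u^3j\,du$ and its derivative, which vanish when $p=4$. With Lemma~\ref{lem:basic}, this gives $V-\sigma^2=(\rho')^2v+O(\tau^p)$ in $C^1$. Since $v$ and $q'-\rho'$ are $O(\tau^2)$ in $C^1$, we get $\widetilde v=v+O(\tau^p)$ in $C^1$.

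Expanding \eqref{eq:q} in the same way gives, as in EZ,
\[
q=\rho+v\left(\rho's+\tfrac12\rho''\right)+\rho'v'+O(\tau^p).
\]
By Lemma~\ref{lem:basic}, replacing $(\rho',\rho'',s)$ by $(q',q'',s_X)$ changes the right-hand side by $O(\tau^4)$. Replacing $(v,v')$ by $(\widetilde v,\widetilde v')$ changes it by $O(\tau^p)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}

We use three lemmas. The first eliminates $U$. The second, which is the main step, compares the two structures at the stationary point. The third describes them near a regular point.

\subsubsection{Auxiliary lemmas}

A \emph{test function} is a bounded measurable function $\varphi$ with compact support. Let
\[
L_\varphi(z)\equiv E\left[e^{zR}\varphi(X)\right].
\]
Since $|R-\rho(X)|\leq B\tau|\xi|$, this function is analytic on the strip $|\operatorname{Re}z|<1/(B^2\tau)$. Under Assumption~\ref{ass:bdd} it is entire, and $|L_\varphi(z)|\leq Ce^{C|z|}$.

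\begin{lemma}\label{lem:cross}
For every rival and all test functions $\varphi$ and $\chi$, we have $L_\varphi\bar L_\chi=\bar L_\varphi L_\chi$ on the strip, and on $\mathbb C$ under Assumption~\ref{ass:bdd}.
\end{lemma}

\begin{proof}
For real $t$,
\begin{equation}\label{eq:cf}
E[e^{itU}]\,L_\varphi(it)=E[e^{itY}\varphi(X)]=E[e^{it\bar U}]\,\bar L_\varphi(it).
\end{equation}
Both characteristic functions are nonzero near $t=0$. The identity therefore holds on a segment, and extends by analyticity.
\end{proof}

\begin{lemma}\label{lem:key}
Let $x_0$ be a stationary point and $N\equiv\{|X-x_0|\leq\tau\}$. Let $D$ and $\bar D$ be distributed as $R-E[Y|N]$ and $\bar R-E[Y|N]$ conditionally on $N$. Then $E[D]=E[\bar D]=0$, and for each integer $\ell\geq1$,
\[
E|D|^\ell+E|\bar D|^\ell=O(\tau^{2\ell}),\qquad E[\bar D^\ell]-E[D^\ell]=O(\tau^{m+4}).
\]
\end{lemma}

\begin{proof}
The means vanish because $E[U|N]=E[\bar U|N]=0$. Translate so that $x_0=0$ and $\rho(0)=0$. Let $d$ be the smallest integer in $\{2,\dots,m+1\}$ with $\rho^{(d)}(0)\neq0$, and let $d=m+2$ if there is none. Put $\nu\equiv m+2-d$, so that $0\leq\nu\leq m$.

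\medskip\noindent\textbf{1. Rescaling.}
Define
\[
P(x)\equiv\tau^{-d}\sum_{i=0}^{m+1}\frac{\rho^{(i)}(0)}{i!}(\tau x)^i,\qquad\text{so that}\qquad\tau^{-d}\rho(\tau x)=P(x)+O(\tau^\nu|x|^{m+2}),
\]
and define $\bar P$ from $\bar\rho$ with the same $d$. The coefficients of $P$ are bounded. For a polynomial $h$, let
\[
(Sh)(x)\equiv\int h(x-u)\,j(\tau(x-u),u)\,du,\qquad(T_0h)(x)\equiv\int h(x-u)\,j(0,u)\,du .
\]
The two structures have the same $f_X(\tau x)q(\tau x)$, so $\bar S\bar P=SP+O(\tau^\nu)$ on $[-1,1]$.

Let $\|\cdot\|$ be the supremum norm on $[-1,1]$. On polynomials of degree at most $m+1$ we have $\|\bar Sh-\bar T_0h\|\leq C\tau\|h\|$. The matrix of $\bar T_0$ in the monomial basis is triangular, with bounded entries and diagonal $\bar f(0)=f(0)+O(\tau^2)$. Hence $\|\bar P\|\leq C(1+\tau\|\bar P\|)$, and the coefficients of $\bar P$ are bounded too.

Since $\Pr(N)\geq c\tau$, it follows that each absolute moment of $R/\tau^d$ and of $\bar R/\tau^d$ given $N$ is bounded. This proves the first claim. If $d=m+2$, it also proves the second.

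From now on $\nu\geq1$. Multiply $Y$ by a constant so that $\rho^{(d)}(0)=d!$. The coefficients of $P$ and $\bar P$ above degree $d$ are $O(\tau)$. Comparing the coefficients of $x^d$ in $\bar T_0\bar P=T_0P+O(\tau)$, we find that
\begin{equation}\label{eq:P}
P=x^d(1+\tau A),\qquad\bar P=x^d(1+\tau\bar A+\bar A_-),
\end{equation}
where $A$ and $\bar A$ are polynomials in $x$, and $\bar A_-$ is a polynomial in $1/x$ without constant term. All three have bounded degrees and coefficients.

\medskip\noindent\textbf{2. Formal series.}
Choose one rival for each $\tau$ in a small interval $(0,\tau_1]$. It suffices to prove the second claim for every such choice, since the choice can nearly maximize the difference of $\ell$th moments. Let $\mathcal A$ be the algebra of bounded real functions of $\tau\in(0,\tau_1]$, modulo those that are $O(\tau^\nu)$. Thus $\tau^\nu=0$ in $\mathcal A$. Let $\mathcal L$ be the ring of formal series $\sum_{i\leq i_0}a_ix^i$ with $i\in\mathbb Z$ and $a_i\in\mathcal A$. An infinite sum is defined in $\mathcal L$ whenever the degrees of its terms tend to $-\infty$.

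For $\alpha\in d^{-1}\mathbb Z$, set
\[
\bar P^\alpha\equiv x^{d\alpha}\sum_{i\geq0}\binom\alpha i(\tau\bar A+\bar A_-)^i ,
\]
and define $P^\alpha$ likewise. Because $\tau^\nu=0$, the $i$th power in the sum has degree at most $C-i$, so the sum is defined. These series obey the law of exponents, and are the usual powers for $\alpha=0,1,2,\dots$. Note that $P^{1/d}=x(1+\tau A)^{1/d}$ is a polynomial over $\mathcal A$.

Define an operator on $\mathcal L$ by
\[
Th\equiv\sum_{i\geq0}\frac{(-\nabla_x)^i(\gamma_ih)}{i!},\qquad\gamma_i(x)\equiv\sum_{\ell<\nu}\frac{(\tau x)^\ell}{\ell!}\int u^i\,\nabla_x^\ell j(0,u)\,du ,
\]
and define $\bar T$ likewise. We need three properties, each of which also holds with bars.

\emph{(a)} If $h$ is a polynomial with bounded degree and coefficients, then $Sh=Th+O(\tau^\nu)$ on $[-1,1]$. Indeed, replacing $j(\cdot,u)$ in $Sh$ by its Taylor polynomial of degree $\nu-1$ at zero costs $O(\tau^\nu)$. The integrand is then a polynomial in $x-u$, and expanding it around $x$ gives $Th$.

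\emph{(b)} For $h\in\mathcal L$, the series $Th$ is a polynomial if and only if $h$ is. To see this, write $T=T_0+\tau T_1$, where $T_0=\sum_i\gamma_i(0)(-\nabla_x)^i/i!$. This is a power series in $\nabla_x$ whose constant term $f(0)$ is a unit of $\mathcal A$, so it has an inverse of the same form. Then $T^{-1}=\sum_{i<\nu}(-\tau T_0^{-1}T_1)^iT_0^{-1}$. All these operators preserve polynomials.

\emph{(c)} We have $TP^\alpha=\sum_{i\leq C}c_i(\alpha)x^{d\alpha+i}$, where $C$ does not depend on $\alpha$ and each $c_i$ is a polynomial in $\alpha$ over $\mathcal A$. The series $P^\alpha$ has this form by its definition. The operator $T$ preserves the form, because it raises degrees by less than $\nu$, and differentiating $x^{d\alpha+i}$ produces factors that are polynomial in $\alpha$.

\medskip\noindent\textbf{3. Moments of fractional order.}
Let
\[
w(z)\equiv\frac{E[e^{z\bar R/\tau^d}|N]}{E[e^{zR/\tau^d}|N]}=\sum_{\ell\geq0}w_\ell\frac{z^\ell}{\ell!},\qquad\log w(z)=\sum_{\ell\geq1}\kappa_\ell\frac{z^\ell}{\ell!}.
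\]
By Step 1, each $w_\ell$ and $\kappa_\ell$ is bounded, and $w_0=1$. By Lemma~\ref{lem:cross}, $\bar L_\varphi(z/\tau^d)=w(z)L_\varphi(z/\tau^d)$ near $z=0$. Hence, for $\alpha=0,1,2,\dots$,
\[
E[(\bar R/\tau^d)^\alpha|X]=\sum_{\ell=0}^\alpha\binom\alpha\ell w_\ell\,E[(R/\tau^d)^{\alpha-\ell}|X].
\]
By (a), $f_X(\tau x)E[(R/\tau^d)^\alpha|X=\tau x]=(TP^\alpha)(x)+O(\tau^\nu)$ on $[-1,1]$, and likewise with bars. A polynomial of bounded degree that is $O(\tau^\nu)$ on $[-1,1]$ has $O(\tau^\nu)$ coefficients. Therefore, in $\mathcal L$,
\begin{equation}\label{eq:frac}
\bar T\bar P^\alpha=\sum_{\ell\geq0}\binom\alpha\ell w_\ell\,TP^{\alpha-\ell}
\end{equation}
for $\alpha=0,1,2,\dots$.

Both sides of \eqref{eq:frac} are defined for every $\alpha\in d^{-1}\mathbb Z$. Fix $i$. By (c), only $\ell\leq(C-i)/d$ contribute to the coefficient of $x^{d\alpha+i}$, so this coefficient is a polynomial in $\alpha$ on each side. A polynomial over a real algebra that vanishes at all nonnegative integers is zero. Thus \eqref{eq:frac} holds for all $\alpha\in d^{-1}\mathbb Z$.

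\medskip\noindent\textbf{4. The cumulants agree.}
Consider formal series $G(r)=\sum_{\alpha\leq\alpha_0}g_\alpha r^\alpha$ with $\alpha\in d^{-1}\mathbb Z$ and $g_\alpha\in\mathcal A$. The substitutions $G(P)$ and $G(\bar P)$ are defined in $\mathcal L$, and $w(\nabla_r)$ acts invertibly on such series. Summing \eqref{eq:frac} gives $\bar T[G(\bar P)]=T[(w(\nabla_r)G)(P)]$. By (b),
\begin{equation}\label{eq:iff}
G(\bar P)\text{ is a polynomial}\iff(w(\nabla_r)G)(P)\text{ is a polynomial}.
\end{equation}

In the spirit of \citet{KS}, we conjugate multiplication by $r$, which preserves the property on the left. Take $G\equiv w(\nabla_r)^{-1}r^{1/d}$. Since $P^{1/d}$ is a polynomial, so is $G(\bar P)$, and hence so is $(rG)(\bar P)=\bar P\,G(\bar P)$. By Leibniz's rule,
\[
w(\nabla_r)(rG)=r\,w(\nabla_r)G+w'(\nabla_r)G=r^{1+1/d}+\sum_{\ell\geq0}\kappa_{\ell+1}\binom{1/d}\ell r^{1/d-\ell}.
\]
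Apply \eqref{eq:iff} to $rG$ and subtract the polynomial $P^{1+1/d}+\kappa_1P^{1/d}$. This shows that
\begin{equation}\label{eq:pole}
\sum_{\ell\geq1}\kappa_{\ell+1}\binom{1/d}\ell P^{1/d-\ell}\quad\text{is a polynomial.}
\end{equation}

Suppose that $\kappa_\ell\in\tau^a\mathcal A$ for all $\ell\geq2$, as is the case for $a=0$. By \eqref{eq:P}, $P^{1/d-\ell}$ equals $x^{1-d\ell}$ modulo $\tau$. Hence the coefficient of $x^{1-d\ell}$ in \eqref{eq:pole} equals $\kappa_{\ell+1}\binom{1/d}\ell$ modulo $\tau^{a+1}\mathcal A$. Because $d\geq2$, we have $1-d\ell<0$ and $\binom{1/d}\ell\neq0$ for every $\ell\geq1$. The coefficient must vanish, so $\kappa_{\ell+1}\in\tau^{a+1}\mathcal A$. By induction, $\kappa_\ell=O(\tau^\nu)$ for all $\ell\geq2$.

For $\ell\geq2$, the $\ell$th cumulants of $\bar D$ and $D$ differ by $\tau^{d\ell}\kappa_\ell=O(\tau^{2d+\nu})$, and $2d+\nu=m+2+d\geq m+4$. Moments are polynomials in the cumulants, which are bounded. This proves the second claim.
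\end{proof}

\begin{lemma}\label{lem:branch}
Let $x$ be a regular point with $\rho'(x)>0$. There are $\delta>0$ and a nondegenerate compact interval $J$ centered at $\rho(x)$ such that the following holds for the true structure and, with bars, for every rival.

The function $\rho$ is increasing on $[x-2\delta,x+2\delta]$, and its inverse $g$ maps $J$ into $[x-\delta/2,x+\delta/2]$. The function $\lambda\equiv f(g)g'$ is bounded away from zero on $J$, and $g$, $\lambda$, $v(g)$, and $F(g)$ are bounded in $C^m(J)$. On the event $|\varepsilon|\leq\delta/2$, for all Borel sets $H\subset J$ and all $r\in J$,
\begin{align}
\{R\in H,\ |X-x|\leq\delta\}&=\{X^*\in g(H)\},\label{eq:ev1}\\
\{X<x-\delta\}\cup\{R\leq r,\ |X-x|\leq\delta\}&=\{X^*\leq g(r)\}.\label{eq:ev2}
\end{align}
\end{lemma}

\begin{proof}
Choose $\delta$ so that $\rho'$ and $f$ are positive on $[x-2\delta,x+2\delta]$, and choose $J$ inside $(\rho(x-\delta/2),\rho(x+\delta/2))$. The claims about $g$ and $\lambda$ follow from Lemma~\ref{lem:basic} and Assumption~\ref{ass:smooth}. Now let $|\varepsilon|\leq\delta/2$. If $|X-x|\leq\delta$, then $X^*$ lies in the interval where $\rho$ is increasing. If $X<x-\delta$, then $X^*$ lies below $g(J)$. If $X>x+\delta$, it lies above $g(J)$. This gives both identities.
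\end{proof}

\subsubsection{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Changing the sign of $Y$ if necessary, assume that $\rho'(x)>0$. In the notation of Lemma~\ref{lem:branch}, let
\[
M_0\equiv\lambda,\qquad M_1\equiv g\lambda,\qquad M_2\equiv\{g^2+v(g)\}\lambda,\qquad M_3\equiv F(g).
\]
For $r\in\mathbb R$, let
\begin{align*}
\Psi_i(r)&\equiv\tau^{-2m}E\left[X^i\,1\{|X-x|\leq\delta,\ r-\tau^{2m}<R\leq r\}\right],\qquad i=0,1,2,\\
\Psi_3(r)&\equiv\Pr(X<x-\delta)+\Pr(|X-x|\leq\delta,\ R\leq r).
\end{align*}
Then $|\Psi_i|\leq C\tau^{-2m}$ everywhere. Moreover, $E[(1+\varepsilon^2)1\{|\varepsilon|>\delta/2\}]\leq Ce^{-c/\tau}$. So \eqref{eq:ev1}, \eqref{eq:ev2}, and Assumption WCME give $\Psi_i=M_i+O(\tau^{2m})$ on the middle half of $J$. The same holds with bars.

Apply Lemma~\ref{lem:cross} with $\varphi(X)=X^i1\{|X-x|\leq\delta\}$ and $\chi(X)=1_N$. By uniqueness of Fourier transforms,
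\[
E[\Psi_i(r-\bar D)]=E[\bar\Psi_i(r-D)]\qquad\text{for all }r\text{ and }i=0,\dots,3 .
\]
Let $r$ lie in the middle quarter $J_0$ of $J$. By Lemma~\ref{lem:key} and Markov's inequality, the events $|D|>|J|/8$ and $|\bar D|>|J|/8$ have probability $O(\tau^{4m})$. Since $E|D|^m+E|\bar D|^m=O(\tau^{2m})$, Taylor's theorem yields
\[
\sum_{\ell<m}\frac{E[(-\bar D)^\ell]}{\ell!}M_i^{(\ell)}(r)=\sum_{\ell<m}\frac{E[(-D)^\ell]}{\ell!}\bar M_i^{(\ell)}(r)+O(\tau^{2m}).
\]

Put $h\equiv\bar M_i-M_i$, and let $\|\cdot\|$ be the supremum norm on $J_0$. Lemma~\ref{lem:key} and $2m\geq m+4$ give
\[
\|h\|\leq C\sum_{\ell=2}^{m-1}\tau^{2\ell}\|h^{(\ell)}\|+C\tau^{m+4},\qquad\|h^{(m)}\|\leq C.
\]
We use the standard interpolation inequality $\|h^{(\ell)}\|\leq C(t^{-\ell}\|h\|+t^{m-\ell}\|h^{(m)}\|)$, valid for $0<t\leq|J_0|$. With $t=\Lambda\tau^2$ and $\Lambda\geq1$, it gives
\[
\|h\|\leq C\Lambda^{-2}\|h\|+C\Lambda^m\tau^{2m}+C\tau^{m+4}.
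\]
Taking $\Lambda$ to be a large constant, we get $\|h\|=O(\tau^{m+4})$.

As $M_0$ and $\bar M_0$ are bounded away from zero, the differences $\bar g-g$, $\bar v(\bar g)-v(g)$, and $\bar F(\bar g)-F(g)$ are $O(\tau^{m+4})$ at $r=\rho(x)$. At this point $g(r)=x$ and $\bar\rho(\bar g(r))=\rho(x)$. The functions $\bar\rho$, $\bar v$, and $\bar F$ are uniformly Lipschitz, and the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}

\begin{lemma}\label{lem:zeros}
Suppose that Assumption~\ref{ass:bdd} holds and that $x_0$ is a peak. There are a test function $\varphi_0$ and a constant $z_0$ such that, for small $\tau$, every rival (including the true structure) satisfies the following on the half-plane $\operatorname{Re}z\geq0$:
\begin{enumerate}
\item[(i)] $|\bar L_{\varphi_0}(z)|\geq e^{-C|z|}$ whenever $|z|\geq z_0$;
\item[(ii)] for each $z$ there is a test function $\varphi$ with $\bar L_\varphi(z)\neq0$.
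\end{enumerate}
If $x_0$ is a trough, the same holds on $\operatorname{Re}z\leq0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}, there is $\delta>0$ such that $\bar\rho''\leq-c$ and $\bar f\geq c$ on $I=[x_0-3\delta,x_0+3\delta]$, and $\bar\rho'$ has a zero $\bar x=x_0+O(\tau^2)$. On $I$ write $\bar\rho(y)=\bar\rho(\bar x)-\theta(y)^2$, where
\[
\theta(y)\equiv(y-\bar x)\left\{-\int_0^1(1-t)\,\bar\rho''(\bar x+t(y-\bar x))\,dt\right\}^{1/2}.
\]
The function $\theta$ is bounded in $C^m(I)$, and $\theta'=-\bar\rho'/(2\theta)$ is bounded below by a positive constant.

Let $\varphi_0$ be smooth, equal to one on $[x_0-\delta,x_0+\delta]$, and zero outside $[x_0-2\delta,x_0+2\delta]$. The function $y\mapsto\int\varphi_0(y+\tau u)\bar j(y,u)\,du$ is bounded in $C^m$. By Assumption~\ref{ass:bdd}, it is supported in the interior of $I$ and equals $\bar f(\bar x)$ at $\bar x$. Changing variables from $y$ to $\theta$,
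\[
\bar L_{\varphi_0}(z)=e^{z\bar\rho(\bar x)}\int e^{-z\theta^2}a(\theta)\,d\theta ,
\]
where $a$ has bounded support, is bounded in $C^3$, and satisfies $a(0)\geq c$. Its Fourier transform therefore satisfies $|\widehat a(t)|\leq C(1+|t|)^{-3}$. By Parseval's formula,
\[
\int e^{-z\theta^2}a(\theta)\,d\theta=\sqrt{\frac\pi z}\;\frac1{2\pi}\int\widehat a(t)e^{-t^2/(4z)}\,dt
\]
for $\operatorname{Re}z>0$, and by continuity for $\operatorname{Re}z=0$, $z\neq0$. On this closed half-plane,
\[
|e^{-t^2/(4z)}-1|\leq\min\{2,\,t^2/(4|z|)\}\leq|t|\,|z|^{-1/2}.
\]
Hence $\bar L_{\varphi_0}(z)=e^{z\bar\rho(\bar x)}\sqrt{\pi/z}\,\{a(0)+O(|z|^{-1/2})\}$. This proves (i), with $z_0$ independent of $\tau$ and of the rival.

It remains to prove (ii) for $|z|\leq z_0$. Take $\varphi(X)=1\{|X-x_0|\leq\tau\}$. This event has positive probability, and on it $|\bar R-\bar\rho(x_0)|\leq B(1+B)\tau$. Once $z_0B(1+B)\tau<1$, the variable $e^{z(\bar R-\bar\rho(x_0))}$ has positive real part there, so $\bar L_\varphi(z)\neq0$.

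For a trough, change the sign of $Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Fix a small $\tau$ and a rival. For $z\in\mathbb C$, let $w(z)\equiv\bar L_\varphi(z)/L_\varphi(z)$, where $\varphi$ is any test function with $L_\varphi(z)\neq0$. Such a $\varphi$ exists by Lemma~\ref{lem:zeros}(ii), applied at the peak or at the trough. By Lemma~\ref{lem:cross}, the ratio does not depend on the choice. So $w$ is entire, and $\bar L_\varphi=wL_\varphi$ for every $\varphi$.

Lemma~\ref{lem:zeros}(ii), applied to the rival, shows that $w$ has no zeros. Part (i), applied to the true structure, shows that $|w(z)|\leq Ce^{C|z|}$. Since $w(0)=1$, Hadamard's factorization theorem gives $w(z)=e^{bz}$ for a constant $b$. Finally, $E[\bar R\varphi(X)]=E[Y\varphi(X)]=E[R\varphi(X)]$ forces $b=0$.

Thus $\bar L_\varphi=L_\varphi$ for all $\varphi$, and $(\bar R,X)$ has the same distribution as $(R,X)$. By \eqref{eq:cf} and Lemma~\ref{lem:zeros}(ii), $\bar U$ has the same distribution as $U$.

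Let $x$ be regular, say with $\rho'(x)>0$, and take $\delta$ and $J$ from Lemma~\ref{lem:branch}. When $B\tau\leq\delta/2$, identities \eqref{eq:ev1} and \eqref{eq:ev2} hold almost surely. By \eqref{eq:ev1}, for almost every $r\in J$, the distribution of $X$ given $X^*=g(r)$ equals its distribution given $R=r$ and $|X-x|\leq\delta$. The latter is the same in both structures, and its mean is $g(r)$. By continuity, $\bar g=g$ on $J$, and the conditional distributions of $\varepsilon$ agree on $g(J)$. By \eqref{eq:ev2}, $\bar F=F$ on $g(J)$. The set $g(J)$ is a neighborhood of $x$, and finitely many such neighborhoods cover $\mathcal K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
The upper bounds follow from Lemma~\ref{lem:basic} and Theorem~\ref{thm:one}. For the lower bounds, we may assume in case (i) that $\rho$ is increasing, and in case (ii) that the stationary point is a trough at $0$ with $\rho(0)=0$. A \emph{branch} is $\mathbb R$ in case (i), and either half-line in case (ii). We write $g$ for the inverse of $\rho$ on the branch under discussion.

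Put $b=1$ in case (i) and $b=\tau$ in case (ii), and let
\[
a\equiv\tau b,\qquad\eta\equiv b^m/4 .
\]
Let $\omega$ be a smooth density supported in $[1,2]$, and let $\omega_a\equiv\omega(\cdot/a)/a$. Let $W$ be independent of $(X^*,\xi)$. It equals zero with probability $1-\eta$, and otherwise has density $\omega_a$. Then $\Var[W]\asymp\eta a^2$, which has order $\tau^2$ in case (i) and $\tau^{m+4}$ in case (ii).

\medskip\noindent\textbf{1. Removing $W$ from $U$.}
Consider
\[
f^\circ\equiv\frac1{1-\eta}\sum_{i\geq0}\left(\frac{-\eta}{1-\eta}\right)^if_U*\omega_a^{*i}.
\]
Since $\log f_U$ is Lipschitz, $f_U*\omega_a^{*i}\leq e^{Cai}f_U$. For small $\tau$ we have $e^{Ca}\eta/(1-\eta)<1/2$, so $f^\circ>0$. Also $(1-\eta)f^\circ+\eta f^\circ*\omega_a=f_U$. Hence $f^\circ$ is a density, and we may write $U=U^\circ+W$ with $U^\circ$, $W$, and $(X^*,\xi)$ independent.

Define $\mathcal X$ on the same branch as $X^*$ by $\rho(\mathcal X)=\rho(X^*)+W$. Then $Y=\rho(\mathcal X)+U^\circ$, and $U^\circ\perp(\mathcal X,X)$. We have $|\mathcal X-X^*|\leq C\tau$; in case (ii) this follows from $|\rho'(y)|\asymp\langle y\rangle$, where $\langle y\rangle\equiv\min\{|y|,1\}$. So $\zeta\equiv(X-\mathcal X)/\tau$ is bounded.

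\medskip\noindent\textbf{2. Smoothness.}
Write the density of $(\mathcal X,\zeta)$ given $W\neq0$ as $f(y)K(y,u)$, and let $K_i(y)\equiv\int u^iK(y,u)\,du$. We claim that for all $\ell,i\geq0$,
\begin{equation}\label{eq:K}
|\nabla_y^\ell\nabla_u^iK|\leq Cb^{-\ell},\qquad|\rho'K_1^{(\ell)}|\leq Cb^{1-\ell}.
\end{equation}

First take any $y$ in case (i), or $y$ with $\rho(y)>3\tau^2$ in case (ii). For $t\in[1,2]$, let
\[
h_t(y)\equiv\frac1\tau\int_0^{at}g'(\rho(y)-r)\,dr ,
\]
so that $X^*=y-\tau h_t(y)$ when $\mathcal X=y$ and $W=at$. A change of variables gives
\[
K(y,u)=\int\omega(t)\,\Gamma_t\,k(u+h_t\,|\,y-\tau h_t)\,dt,\qquad K_1(y)=-\int\omega(t)\,\Gamma_t\,h_t\,dt,
\]
where
\[
\Gamma_t\equiv(1-\tau h_t')\frac{f(y-\tau h_t)}{f(y)}=(1-\tau h_t')\exp\left\{-\tau h_t\int_0^1s(y-r\tau h_t)\,dr\right\}.
\]
In case (i), $h_t$ and all its derivatives are bounded, and \eqref{eq:K} follows.

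In case (ii), $\rho$ is the square of a smooth diffeomorphism near zero. Hence, for $\ell\geq1$,
\[
|g^{(\ell)}(r)|\leq C\min\{r,1\}^{1/2-\ell},\qquad|\rho^{(\ell)}(y)|\leq C\langle y\rangle^{2-\ell}.
\]
In the integral that defines $h_t$ we have $\min\{\rho(y)-r,1\}\asymp\langle y\rangle^2$. The chain rule therefore gives $|h_t^{(\ell)}|\leq C\tau\langle y\rangle^{-1-\ell}$ for $\ell\geq0$. Since $\langle y\rangle\geq c\tau$, we obtain $|h_t^{(\ell)}|+|\Gamma_t^{(\ell)}|\leq C\tau^{-\ell}$ and $|\rho'h_t^{(\ell)}|\leq C\tau^{1-\ell}$. These bounds imply \eqref{eq:K}.

It remains to treat $\rho(y)<4\tau^2$ in case (ii). Conditioning on $X^*=\tau t$ gives
\[
K(y,u)=\frac{|\rho'(y)|}{\tau f(y)}\int_{ty>0}f(\tau t)\,k\!\left(u+\frac y\tau-t\,\Big|\,\tau t\right)\omega\!\left(\frac{\rho(y)-\rho(\tau t)}{\tau^2}\right)dt .
\]
This vanishes when $\rho(y)\leq\tau^2$, and only a bounded set of $t$ contributes. The variable $y/\tau$ is bounded. As functions of it, $\rho(y)/\tau^2$ and $\rho'(y)/\tau$ are bounded with bounded derivatives of every order. This gives the first bound in \eqref{eq:K}. The second follows because $|\rho'(y)|\leq C\tau$.

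\medskip\noindent\textbf{3. Recentering.}
We restore Assumption WCME by the normalization of Section~\ref{sec:NCME}. Let
\[
\beta(y)\equiv E[\zeta|\mathcal X=y]=\frac{\eta K_1(y)}{1-\eta+\eta K_0(y)},\qquad\mu(y)\equiv y+\tau\beta(y).
\]
The denominator is at least $3/4$. By \eqref{eq:K}, $|\beta^{(\ell)}|\leq Cb^{m-\ell}$ and $|\rho'\beta^{(\ell)}|\leq Cb^{m+1-\ell}$. Thus $\mu'=1+O(\tau)$, and $\mu$ is a diffeomorphism of $\mathbb R$. Since $\tau\leq b$, its derivatives of orders $1,\dots,m+1$ are bounded, and so is $\rho'\mu^{(m+2)}$. Set
\[
\bar X^*\equiv\mu(\mathcal X),\quad\bar\xi\equiv\zeta-\beta(\mathcal X),\quad\bar\rho\equiv\rho\circ\mu^{-1}-E[W],\quad\bar U\equiv U^\circ+E[W].
\]
Then $X=\bar X^*+\tau\bar\xi$ and $Y=\bar\rho(\bar X^*)+\bar U$. Assumptions WCME and \ref{ass:ind} hold, and $\bar\xi$ is bounded.

The derivatives of $\bar\rho$ of orders $1,\dots,m+2$ are bounded, because $\mu^{(m+2)}$ enters them only through $\rho'\mu^{(m+2)}/(\mu')^{m+3}$. Furthermore,
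\[
\bar f(\mu(y))=\frac{f(y)\{1-\eta+\eta K_0(y)\}}{\mu'(y)},\qquad
\bar k(u|\mu(y))=\frac{(1-\eta)k(u+\beta(y)|y)+\eta K(y,u+\beta(y))}{1-\eta+\eta K_0(y)} .
\]
Both have $m$ bounded derivatives in $y$, by \eqref{eq:K} and $\eta=b^m/4$. So Assumptions \ref{ass:smooth} and \ref{ass:bdd} hold for all $B$ above a constant that does not depend on $\tau$. The new structure is a rival.

\medskip\noindent\textbf{4. Separation.}
Work on the branch containing $x$. Let $\lambda\equiv f(g)|g'|$ and $W^\circ\equiv W-E[W]$. We have $\bar R=R+W^\circ$ and $\bar X^*=E[X|\mathcal X]=E[X^*|\mathcal X]$. Hence, at $r=\rho(x)$, the inverse of $\bar\rho$ is
\[
\bar g(r)=\frac{E[(g\lambda)(r-W^\circ)]}{E[\lambda(r-W^\circ)]}.
\]
Since $E[W^\circ]=0$ and $|W^\circ|\leq2a\to0$, a second-order expansion gives
\[
\frac{\bar g(r)-x}{\Var[W]}\longrightarrow\frac{g''(r)}2+\frac{g'(r)\lambda'(r)}{\lambda(r)}=\frac{2\rho'(x)s(x)-3\rho''(x)}{2\rho'(x)^3}\neq0 .
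\]
Near $x$, $|\bar\rho'|$ is bounded away from zero. Therefore
\[
|\bar\rho(x)-\rho(x)|=|\bar\rho(x)-\bar\rho(\bar g(r))|\geq c\Var[W].\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:NCME}}

\begin{proof}
By Lemma~\ref{lem:basic}, $\bar f$ is bounded away from zero near $x$. Hence, when the right-hand side is small,
\[
|\bar\varrho(t)-\varrho(t)|\leq|\bar\rho(x)-\rho(x)|+C|\bar F(x)-F(x)| .
\]
Parts (i) and (ii), and the upper bound $\tau^{m+4}$ in (iii), now follow from Theorems~\ref{thm:one} and \ref{thm:two}. For the upper bound $\tau^2$, use Lemma~\ref{lem:basic} and note that $F(x)-F_X(x)=\iint_{x-\tau u}^xj(y,u)\,dy\,du=O(\tau^2)$, and likewise with bars.

For the lower bounds, take the rival from the proof of Theorem~\ref{thm:sharp}. It is an NCME model, with $\psi$ uniform and $\mathfrak m$ the conditional quantile function of $X$. At $r=\rho(x)$ we have $\{\bar X^*\leq\bar g(r)\}=\{X^*\leq g(r-W^\circ)\}$. Thus
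\[
\frac{\bar F(\bar g(r))-t}{\Var[W]}\longrightarrow\frac{(F\circ g)''(r)}2=\frac{f(x)\{\rho'(x)s(x)-\rho''(x)\}}{2\rho'(x)^3}\neq0 .
\]
Near $x$, both $\bar f$ and $|\bar\rho'|$ are bounded above and away from zero. It follows that
\[
|\bar\varrho(t)-\varrho(t)|=|\bar\rho(\bar F^{-1}(t))-\bar\rho(\bar g(r))|\geq c\Var[W].\qedhere
\]
\end{proof}

\end{document}
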